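# The Step Size Limit of the Heavy Ball Method without Peak Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the step of the Heavy Ball method can be if the objective must never exceed its initial value. The step $\alpha$ and the momentum $\beta$ are constant, and the method starts at rest. For $L$-smooth functions the classical guarantee is $\alpha L\le 2(1-\beta)$. For positive definite quadratics we give an exact criterion and show that the true limit is $\alpha L=(4\pi(1-\beta))^{2/3}+O(1-\beta)$. For large condition number $\kappa$, the best rate without a peak is then $1-(\sqrt{8\pi}+o(1))\kappa^{-3/4}$. We also find the asymptotically best rate for every prescribed height of the peak. As $\beta\to1$, the step limit holds with the same constant $4\pi$ for non-convex functions that are bounded below and whose first three derivatives are Lipschitz, provided that the Lipschitz constants and the initial gap are fixed. Examples show that smoothness beyond a Lipschitz gradient is needed, and that on smooth strongly convex functions no preset length of the first step improves the exponent $3/4$.

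## 1 Introduction

A solution of a stable linear difference equation may move far from the origin before it decays. This is called the peak effect [1]. Danilova, Kulakova and Polyak [2] used it to explain the transients of the Heavy Ball method [3]

$$x_{k+1}=x_k-\alpha\nabla f(x_k)+\beta(x_k-x_{k-1}),\qquad \alpha>0,\quad 0\le\beta<1. \tag{1}$$

Unless stated otherwise, the method starts at rest: $x_{-1}=x_0$. We call a run *peak-free* if $f(x_k)\le f(x_0)$ for all $k$.

Two extremes are described in [2]. With the parameters that are optimal for quadratics, the convergence factor is about $1-2/\sqrt\kappa$, but the distance to the solution can grow by a factor of order $\sqrt\kappa$. With $\alpha L\le1-\beta^2$, a Lyapunov function shows that every run on an $L$-smooth function is peak-free, but there is no acceleration. The energy argument of [4, 5] extends this range to $\alpha L\le2(1-\beta)$.

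Later papers bound the transient growth of accelerated methods [6] or reduce it by averaging [7]. Constant parameters cannot accelerate on all smooth strongly convex functions [8]. The closest work to ours is that of Orvieto [9], who treats strongly convex functions with a bounded initial gap. He obtains $O(\kappa^{3/4})$ iterations when the Hessian is Lipschitz, and $O(\sqrt\kappa\log\kappa)$ under analyticity bounds. Both estimates allow the error to rise to $8/5$ of its initial value. To our knowledge, the range of peak-free parameters has not been determined, even for quadratics.

Our aim is to find how far the peak-free guarantee of [2] can be extended. As $\beta\to1$, the boundary is

$$(\alpha L)^{3/2}\sim4\pi(1-\beta),$$

both for quadratics and for sufficiently smooth non-convex functions with a fixed initial gap. This exceeds the classical range by an unbounded factor. It also implies that the factor $8/5$ in [9] cannot be replaced by $1$ while keeping the analytic rate.

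Section 2 treats the scalar difference equation. Section 3 finds the step limit and the trade-off between peak and rate for quadratics. Section 4 extends the limit to non-convex functions and gives examples that restrict further improvement. Section 5 concludes.

## 2 Second-order difference equations without a peak

Throughout, $\delta=1-\beta$ and $r=\sqrt\beta$. Consider

$$y_{k+1}=(1+\beta-h)y_k-\beta y_{k-1},\qquad y_{-1}=y_0=1, \tag{2}$$

and put $\eta(h,\beta)=\sup_{k\ge0}|y_k|$. The equation is stable exactly when $0<h<2(1+\beta)$. For $(1-r)^2<h<(1+r)^2$ its characteristic roots are $re^{\pm i\theta}$, where

$$h=(1-r)^2+4r\sin^2(\theta/2),\qquad 0<\theta<\pi. \tag{3}$$

In that case

$$y_{k+1}-y_k=-hr^k\,\frac{\sin(k+1)\theta}{\sin\theta}. \tag{4}$$

The first trough alone decides whether there is a peak.

**Theorem 1.** *Let (2) be stable, and let $m\ge1$ be the first index with $y_{m+1}\ge y_m$.*

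*(a) If $m$ does not exist, then $\eta=1$. Otherwise $\eta=1$ if and only if $y_m\ge-1$.*

*(b) In the case (3), $m=\lceil\pi/\theta\rceil-1$, $\ |y_m|\ge r^{\pi/\theta}$, and*

$$\eta\le\max\Big\{1,\ \frac{r^{\pi/\theta-1}}{\cos(\theta/2)}\Big\}. \tag{5}$$

*If moreover $2\pi/\theta$ is an odd integer, then*

$$\eta\ge\frac{r^{\pi/\theta}}{\cos(\theta/2)}. \tag{6}$$

*Proof.* (a) If $m$ does not exist, $y_k$ decreases to $0$. If $y_m<-1$, there is a peak. Suppose that $y_m\ge-1$. Since $y_m<y_{m-1}$,

$$0\le y_{m+1}-y_m=\beta(y_m-y_{m-1})-hy_m\le-hy_m .$$

So $y_{m+1}=(1-th)y_m$ for some $t\in[0,1]$. It follows that

$$y_{m+j}=y_m\big[(1-t)y_{j-1}+ty_j\big],\qquad j\ge0,$$

because both sides satisfy the recurrence and agree for $j=0,1$. The values $y_{-1},\dots,y_m$ lie in $[-1,1]$. By induction, so do all later values.

(b) The value of $m$ follows from (4). We have $y_k=Y(k)$, where

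$$Y(t)=r^t\,\frac{\sin(t+1)\theta-r\sin t\theta}{\sin\theta},\qquad Y(t+\pi/\theta)=-r^{\pi/\theta}Y(t).$$

On $[-1,0]$ write $Y(t)=wr^t+w'r^{t+1}$. By concavity of the sine,

$$w=\frac{\sin(1+t)\theta}{\sin\theta}\ge1+t,\qquad w'=\frac{\sin(-t\theta)}{\sin\theta}\ge-t .$$

Also $w+w'=\cos((t+\frac12)\theta)/\cos(\theta/2)$. With the weighted AM–GM inequality, this gives

$$1\le Y(t)\le\frac1{r\cos(\theta/2)}\quad\text{on }[-1,0],\qquad Y(-\tfrac12)\ge\frac1{\cos(\theta/2)}.$$

The number $m-\pi/\theta$ lies in $[-1,0)$, and equals $-\frac12$ when $2\pi/\theta$ is odd. This proves both lower bounds.

The critical points of the damped sinusoid $Y$ are spaced by $\pi/\theta>1$. By Rolle's theorem one of them, $t_0$, lies in $(-1,0)$. Hence $\sup_{t\ge0}|Y(t)|$ is attained at $0$ or at $t_0+\pi/\theta$, which proves (5). ∎

## 3 The Heavy Ball method on quadratic functions

Let $f$ be quadratic with a positive definite Hessian. Along an eigenvector with eigenvalue $\lambda$, the error at step $k$ is the initial error times $y_k$, with $h=\alpha\lambda$. So the worst growth of $\|x_k-x^*\|$ is $\max_\lambda\eta(\alpha\lambda,\beta)$, and the worst growth of $f(x_k)-f^*$ is its square.

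### 3.1 The step size limit

Let $h_*(\beta)$ be the largest number such that $\eta(h,\beta)=1$ for all $0<h\le h_*(\beta)$. The method is peak-free on all such quadratics with eigenvalues at most $L$ if and only if $\alpha L\le h_*(\beta)$.

**Theorem 2.** *We have $h_*(\beta)\le2$, with equality exactly for $\beta\le2\sqrt2-2$. As $\beta\to1$,*

$$h_*(\beta)=\big(4\pi(1-\beta)\big)^{2/3}+O(1-\beta).$$

*Proof.* Since $y_1=1-h$, we have $h_*\le2$. The polynomial $y_2=h^2-(2+\beta)h+1$ has minimum $1-(1+\beta/2)^2$, attained at some $h<2$. This minimum is below $-1$ exactly when $\beta>2\sqrt2-2$.

Let $\beta\le2\sqrt2-2$. By continuity it suffices to consider $h<2$, and by Theorem 1(a) only finite $m\ge3$ remains. Real roots with positive sum give a strictly decreasing solution, and a nonpositive sum gives $m=1$. So the roots are complex and $\theta<\pi/3$. Now (5) gives $\eta=1$, because $r^2=\beta<\cos(\pi/6)$.

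For the asymptotics put $\gamma=-\log r=\delta/2+O(\delta^2)$ and $\theta_*=(8\pi\gamma)^{1/3}$. There is no peak for $h\le(1-r)^2$. The logarithm of the fraction in (5) is

$$\frac{\theta^2}8+O(\theta^4)-\frac{\gamma(\pi-\theta)}\theta .$$

For $\beta$ close to $1$, this is negative whenever $\theta\le\theta_*-\theta_*^2$.

Near $\theta_*$, the angles with $2\pi/\theta$ odd are spaced by about $\theta_*^2/\pi$. So one of them lies in $(\theta_*,\theta_*+\theta_*^2]$. For that angle, (6) gives $\log\eta\ge\theta^2/8-\pi\gamma/\theta>0$. By (3), $h_*=\theta_*^2+O(\theta_*^3)$. ∎

For example, at $\beta=0.99$ the bound (5) allows $\alpha L=0.21$, while the classical range ends at $0.02$.

*Remark.* A quadratic Lyapunov function cannot certify this range. Suppose that a quadratic form in $(y_k,y_{k-1})$ dominates $y_k^2$ and equals it at rest. Then it has the form $y_k^2+c(y_k-y_{k-1})^2$. At the state $y_k=-\delta/h$, $y_k-y_{k-1}=1$, one step changes it by $1-2\delta/h$. So it can be nonincreasing only if $h\le2(1-\beta)$.

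### 3.2 Peak versus rate of convergence

Let the eigenvalues range over $[\mu,L]$, and put $\kappa=L/\mu$. The convergence factor $q(\alpha,\beta)$ is the largest modulus of a characteristic root of (2) for $h\in[\alpha\mu,\alpha L]$. For $P\ge1$, let $q_\kappa(P)$ be the infimum of $q(\alpha,\beta)$ over the parameters with $\eta(h,\beta)\le P$ on this interval.

**Theorem 3.** *As $\kappa\to\infty$, uniformly in $P\ge1$,*

$$1-q_\kappa(P)=\frac{2+o(1)}{\sqrt\kappa}\sqrt{1-\frac1{P^2}+\frac{2\pi}{\sqrt\kappa}}\;.$$

*In particular, $1-q_\kappa(1)\sim\sqrt{8\pi}\,\kappa^{-3/4}$.*

Thus lowering the peak from order $\sqrt\kappa$ to $2$ costs only a factor $\sqrt3/2$ in speed. Removing it completely costs a factor of order $\kappa^{1/4}$.

*Proof.* It suffices to consider sequences with $\kappa\to\infty$ and $P\to P_\infty\in[1,\infty]$. Put $Q=1-P^{-2}+2\pi/\sqrt\kappa$ and $H=\alpha L$.

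*Choice of parameters.* Fix $\varepsilon\in(0,1)$, and take $H=4(1-\varepsilon)Q$ and $r=1-\sqrt{H/\kappa}$. For large $\kappa$ we have $(1-r)^2=\alpha\mu\le H<(1+r)^2$, so $q=r$. The bound (5) increases with $\theta$, so we need only check it at $h=H$.

If $P_\infty>1$, then $\cos^2(\theta/2)\to1-(1-\varepsilon)(1-P_\infty^{-2})>P_\infty^{-2}$. So $\eta\le P$ eventually. If $P_\infty=1$, then $\theta^2\sim H\to0$. Twice the logarithm of the fraction in (5) is then

$$(1+o(1))\frac H4-\frac{2\pi+o(1)}{\sqrt\kappa}=1-P^{-2}-\varepsilon Q+o(Q)\le2\log P .$$

In both cases $1-q_\kappa(P)\ge2\sqrt{(1-\varepsilon)Q/\kappa}$ for large $\kappa$.

*Optimality.* Take admissible parameters with $q<1$, so that $H<4$. Let $\chi$ be the characteristic polynomial for $h=\alpha\mu$. Its roots have modulus at most $q$. Hence $\alpha\mu=\chi(1)\ge(1-q)^2$, and $\chi(q)\ge0$ gives $(1-q)(q-\beta)\le\alpha\mu$. With $u=(1-q)/\sqrt{\alpha\mu}$, these facts read

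$$u\le1,\qquad \kappa(1-q)^2=u^2H,\qquad \frac\delta{\sqrt H}\le\frac{u+u^{-1}}{\sqrt\kappa}. \tag{7}$$

We may assume $1-q\ge\kappa^{-3/4}$, since otherwise the required bound already holds. Then $u\ge\kappa^{-1/4}/2$, so $\delta/\sqrt H\to0$. Pass to a subsequence with $H\to H_\infty$. We claim that

$$\frac H4\le(1+o(1))\Big(1-P^{-2}+\frac{\pi\delta}{\sqrt H}\Big). \tag{8}$$

If $H_\infty>0$, fix $\vartheta\in(0,\pi)$ with $\vartheta/\pi$ irrational and $h=4\sin^2(\vartheta/2)<H_\infty$. Eventually $h\in[\alpha\mu,\alpha L]$. Since $\beta\to1$, for each $k$ we have $y_k\to\cos((k+\frac12)\vartheta)/\cos(\vartheta/2)$. Hence $P_\infty\ge1/\cos(\vartheta/2)$. Letting $h$ approach $H_\infty$ gives $H_\infty/4\le1-P_\infty^{-2}$, and (8) follows.

If $H_\infty=0$, choose $h\in[\alpha\mu,\alpha L]$ whose angle satisfies $\theta\sim\sqrt H$ with $2\pi/\theta$ odd. By (6) and Bernoulli's inequality,

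$$\sin^2(\theta/2)\le1-P^{-2}\beta^{\pi/\theta}\le1-P^{-2}+\pi\delta/\theta ,$$

which again gives (8).

Multiply (8) by $u^2$ and use (7). Since $u^3+u\le2$, we obtain $\kappa(1-q)^2\le(4+o(1))Q$. ∎

## 4 Lyapunov function and the step limit for non-quadratic functions

Now let $f:\mathbb R^n\to\mathbb R$ be bounded below by $f^*$, with an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Convexity is not assumed. Fix $\Delta\ge f(x_0)-f^*$ and put $\Gamma=M\sqrt\Delta/L^{3/2}$.

Let $\omega(D)$ be the supremum, over points $x$ and unit vectors $e$, of the essential oscillation of $\frac{d^3}{dt^3}f(x+te)$ on $[0,D]$. Always $\omega\le2M$. If the third derivative is Lipschitz, then $\omega(D)=O(D)$.

**Theorem 4.** *There is an absolute constant $C_0\ge1$ such that the method (1), started at rest, is peak-free whenever*

$$1-\beta\ge\frac{(\alpha L)^{3/2}}{4\pi}\Big[1+C_0\big(\sqrt{\alpha L}+\Omega\big)\Big],\qquad \Omega=\Gamma\sqrt{\alpha L}+\frac{\omega(2\sqrt{\alpha\Delta})\sqrt\Delta}{L^{3/2}}. \tag{9}$$

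Suppose that the third derivative is Lipschitz, and that the Lipschitz constants and $\Delta$ are fixed. Then the bracket is $1+O(\sqrt\alpha)$. So as $\beta\to1$, all steps with $\alpha L\le(1-o(1))(4\pi(1-\beta))^{2/3}$ are peak-free. By Theorem 2, neither the exponent nor the constant can be improved.

### 4.1 The corrected energy

**Continuous case.** This paragraph is motivation only. A peak can occur only when the ball nearly stops. Without friction its velocity satisfies $\|\ddot v\|\le L\|v\|$. By Sturm's comparison argument, a ball that stops where the gradient has norm $G$ must have had speed at least $G\sin(\sqrt L\,t)/\sqrt L$ at time $t\le\pi/\sqrt L$ before the stop. So a small friction removes the least energy on a quadratic. We will compare this loss with the discretization error, which is at most about $\alpha G^2/8$.

**Discrete case.** Replacing $(f,\alpha)$ by $(f/L,\alpha L)$, we assume $L=1$. In Sections 4.1 and 4.2, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $C_0$. Write

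$$g_k=\nabla f(x_k),\quad A_k=\nabla^2f(x_k),\quad d_k=x_{k+1}-x_k,\quad p_k=\tfrac12(d_k+d_{k-1}).$$

With $a=2\alpha/(1+\beta)$ and $\nu=\delta/\alpha$, the method becomes

$$d_k-d_{k-1}=-a(g_k+\nu p_k). \tag{10}$$

Define

$$E_k=f(x_k)-\tfrac12\langle g_k,d_{k-1}\rangle+\frac{\|d_{k-1}\|^2}{2a},\qquad V_k=E_k+\tfrac1{12}\langle A_kd_{k-1},d_{k-1}\rangle+\tfrac a{12}\langle g_k,g_{k-1}\rangle .$$

The function $V_k$ is a version of the modified energy of the Störmer–Verlet scheme [10]. Such energies were applied to momentum methods in [11, 9].

**Lemma 1.** *Let $\delta\le\alpha\le\frac12$. For any initial pair $x_{-1},x_0$ and all $k\ge0$,*

$$V_k=f(x_k)+\frac{\|p_k\|^2}{2\alpha}-\frac\alpha{24}\|g_k\|^2+O\big(\|p_k\|^2+\alpha^2\|g_k\|^2\big), \tag{11}$$

$$V_{k+1}-V_k=-\nu(1+O(\alpha))\|p_k\|^2+O\Big(\omega(\|d_k\|)\|d_k\|^3+\alpha M\|g_k\|\big(\|d_k\|^2+\|d_{k-1}\|^2\big)\Big). \tag{12}$$

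*Proof.* By (10), $d_{k-1}=(1+a\nu/2)p_k+ag_k/2$. Completing the square gives

$$E_k=f(x_k)-\frac a8\|g_k\|^2+\frac{(1+a\nu/2)^2}{2a}\|p_k\|^2 .$$

Since $a=\alpha+O(\alpha^2)$, $\|A_k\|\le1$ and $\|g_k-g_{k-1}\|\le\|d_{k-1}\|$, we get (11).

Taking the inner product of (10) with $p_k$ gives

$$E_{k+1}-E_k=T_k-\nu\|p_k\|^2,\qquad T_k=f(x_{k+1})-f(x_k)-\tfrac12\langle g_k+g_{k+1},d_k\rangle .$$

Put $\psi(t)=f(x_k+td_k)$. Integration by parts yields

$$T_k=-\tfrac1{12}\langle(A_{k+1}-A_k)d_k,d_k\rangle+R_k,\qquad R_k=\tfrac12\int_0^1\big(t^2-t+\tfrac16\big)\psi'''(t)\,dt .$$

The kernel has mean zero, so $|R_k|\le\omega(\|d_k\|)\|d_k\|^3$. Also, by (10),

$$\langle A_kd_k,d_k\rangle-\langle A_kd_{k-1},d_{k-1}\rangle=-2a\langle A_kp_k,g_k+\nu p_k\rangle .$$

Adding these identities, we find

$$V_{k+1}-V_k=-\nu\|p_k\|^2-\frac{a\nu}6\langle A_kp_k,p_k\rangle+R_k+\frac a{12}\langle g_k,\ g_{k+1}-g_{k-1}-2A_kp_k\rangle .$$

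By Taylor's formula, $\|g_{k+1}-g_{k-1}-2A_kp_k\|\le\frac M2(\|d_k\|^2+\|d_{k-1}\|^2)$. This proves (12). ∎

We also need a discrete vector form of Sturm's comparison.

**Lemma 2.** *Let $0<\theta\le1$ and $e_{j+1}+e_{j-1}=B_je_j$ for $1\le j<N$. Suppose that the matrices $B_j$ satisfy $\|B_j-2I\|\le2\theta^2$ and $\|B_jv\|\ge2\cos\theta\,\|v\|$ for all $v$. Then*

$$\|e_j\|\ge\|e_1-e_0\|\frac{\sin j\theta}{\sin\theta}-C\|e_0\|,\qquad 0\le j\le\min\{N,\pi/\theta\}.$$

*If $e_0=0$, then $\|e_j\|$ is nondecreasing for $j\le\min\{N,\pi/(2\theta)\}$.*

*Proof.* Split $e=e'+e''$ into two solutions with $e'_0=0$ and $e''_0=e''_1=e_0$. By the triangle inequality, the numbers $s_j=\|e'_{j+1}\|+\|e'_{j-1}\|-2\cos\theta\,\|e'_j\|$ are nonnegative. Variation of constants gives

$$\|e'_j\|\sin\theta=\|e_1-e_0\|\sin j\theta+\sum_{i=1}^{j-1}s_i\sin(j-i)\theta .$$

This proves both claims for $e'$. The quantity $\|e''_j\|+\|e''_j-e''_{j-1}\|/\theta$ grows by a factor of at most $1+4\theta$ per step. Hence $\|e''_j\|\le\exp(4\pi)\|e_0\|$ in the stated range. ∎

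### 4.2 Absence of a peak and global convergence

*Proof of Theorem 4.* Put $S_k=\sum_{j=0}^{k-1}\|d_j\|^2$. Smoothness and (1) give

$$f(x_{j+1})\le f(x_j)+\langle g_j,d_j\rangle+\tfrac12\|d_j\|^2,\qquad \alpha\langle g_j,d_j\rangle\le\tfrac\beta2\|d_{j-1}\|^2+\big(\tfrac\beta2-1\big)\|d_j\|^2 .$$

Summing, we recover the classical estimate

$$f(x_k)+\frac\beta{2\alpha}\|d_{k-1}\|^2\le f(x_0)+\big(\tfrac12-\nu\big)S_k . \tag{13}$$

It settles the case $\nu\ge\frac12$. So assume $\delta<\alpha/2$. Then (9) gives $\alpha<4\pi/C_0$, and we can make $\alpha$ as small as needed by taking $C_0$ large.

Define $\theta$ by (3) with $h=\alpha$. Then $\theta=\sqrt\alpha(1+O(\alpha))$, and $r^{\pm j}=1+O(\sqrt\alpha)$ for $0\le j\le\pi/\theta$. Subtracting consecutive steps of (1) gives

$$d_{j+1}+\beta d_{j-1}=\big((1+\beta)I-\alpha\bar A_j\big)d_j,\qquad \bar A_j=\int_0^1\nabla^2f(x_j+td_j)\,dt . \tag{14}$$

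We have $\|\bar A_j\|\le1$ and $1+\beta-\alpha=2r\cos\theta$. So Lemma 2 applies, with $N=k+1$, to the forward sequence $e_j=r^{-j}d_{j-1}$ and to the backward sequence $e_j=r^jd_{k-j}$.

We prove by induction on $k$ that

$$f(x_k)\le f(x_0),\qquad \|d_k\|\le2\sqrt{\alpha\Delta}. \tag{15}$$

Recall that smoothness implies $\|\nabla f\|^2\le2(f-f^*)$. This gives (15) for $k=0$. Suppose that (15) holds at all indices below $k$.

*Step 1: the energy balance.* By (14), $\beta p_j+p_{j+1}=(1+\beta)d_j-\frac\alpha2\bar A_jd_j$. Convexity of the squared norm gives

$$(1-\alpha)\|d_j\|^2\le\frac{\beta\|p_j\|^2+\|p_{j+1}\|^2}{1+\beta},\qquad\text{so}\qquad \sum_{j<k}\|p_j\|^2\ge(1-\alpha)S_k-\|p_k\|^2 .$$

Sum (12) over $j<k$. By the induction hypothesis, the error terms total at most $C\sqrt\alpha\,\Omega S_k$. Therefore

$$V_k-V_0\le\|p_k\|^2-\big[\nu(1-C\alpha)-C\sqrt\alpha\,\Omega\big]S_k .$$

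For large $C_0$, condition (9) makes the bracket at least $\frac{\sqrt\alpha}{4\pi}(1+\frac14C_0\sqrt\alpha)$.

Put $G=\max\{\|g_0\|,\|g_k\|\}$. We have $V_0=f(x_0)+\frac a{12}\|g_0\|^2$. Using (11) and $\frac1{12}+\frac1{24}=\frac18$, we obtain

$$f(x_k)-f(x_0)+\frac{1-C\alpha}{2\alpha}\|p_k\|^2+\frac{\sqrt\alpha}{4\pi}\Big(1+\frac{C_0\sqrt\alpha}4\Big)S_k\le(1+C\alpha)\frac{\alpha G^2}8 . \tag{16}$$

*Step 2: there is no peak if $k\theta\le1$.* By Lemma 2, the norms of the forward sequence are nondecreasing up to index $k$. Hence $S_k\le C\alpha^{-1/2}\|d_{k-1}\|^2$. For small $\alpha$, (13) gives $f(x_k)\le f(x_0)$.

*Step 3: there is no peak if $k\theta>1$.* Suppose that $f(x_k)>f(x_0)$. Then (16) gives $G>0$ and $\|p_k\|\le\alpha G$. By (10), the steps $d_{k-1}$ and $d_k$ have norm $O(\alpha G)$. So do $d_{-1}=0$ and $d_0=-\alpha g_0$.

Use the forward sequence if $G=\|g_0\|$, and the backward sequence otherwise. The difference $e_1-e_0$ equals $-\alpha g_0/r$ in the first case and $\alpha g_k+(r-\beta)d_{k-1}$ in the second. In both cases its norm is at least $(1-C\alpha)\alpha G$.

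Let $\ell_0,\dots,\ell_{k+1}$ be the norms of $d_{-1},\dots,d_k$, listed in the chosen direction. Lemma 2 gives

$$\ell_j\ge\alpha G\Big(\frac{\sin j\theta}\theta-C\Big),\qquad j\le\min\{k+1,\pi/\theta\}.$$

If $k+1\le\pi/\theta$, then $\ell_{k+1}=O(\alpha G)$ forces $\sin(k+1)\theta\le C\theta$. Since $k\theta>1$, we conclude in every case that $k\ge\pi/\theta-C$. Thus the run contains almost a full half-wave, and

$$S_k=\sum_{j=1}^k\ell_j^2\ge\alpha^2G^2\Big(\frac\pi{2\theta^3}-\frac C{\theta^2}\Big)\ge\frac\pi2\sqrt\alpha\,G^2(1-C\sqrt\alpha).$$

Substituting into (16) gives $(1+\frac14C_0\sqrt\alpha)(1-C\sqrt\alpha)<1+C\alpha$. For large $C_0$ we have $C\sqrt\alpha\le\frac12$, so the left side is at least $1+(\frac18C_0-C)\sqrt\alpha$. This is a contradiction.

*Step 4: the step length.* Now $f(x_k)\le f(x_0)$, so $G^2\le2\Delta$. Then (16) gives $\|p_k\|^2\le(2+C\alpha)\alpha\Delta$. By (10), $\|d_k\|\le2\sqrt{\alpha\Delta}$ for small $\alpha$. This completes the induction. ∎

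**Corollary.** *Suppose in addition that $f$ is $\mu$-strongly convex with minimum $f^*$. There are constant parameters, depending only on $L,\mu,\Gamma$, for which the run from rest is peak-free and reduces $f-f^*$ by a factor $\varepsilon\in(0,1)$ in $O(\sqrt{1+\Gamma}\,\kappa^{3/4}\log(2/\varepsilon))$ iterations.*

*Proof.* The rate comes from [9, Theorem 6.1], which gives the following. For any $\Gamma'\ge\Gamma$, put

$$t=\frac1{4\sqrt{1+\Gamma'\sqrt\kappa}},\qquad \beta=e^{-t/\sqrt\kappa},\qquad \alpha=\frac{(1+\beta)t^2}{2L}.$$

Then $f(x_k)-f^*\le\frac85\big(1-\frac t{12\sqrt\kappa}\big)^k(f(x_0)-f^*)$.

For these parameters, $1-\beta\ge t/(2\sqrt\kappa)\ge8\Gamma'(\alpha L)^{3/2}$ and $\Omega\le3\Gamma$. So (9) holds if we take $\Gamma'=C_0(1+\Gamma)$. ∎

By Theorem 3, the exponent $3/4$ is optimal for peak-free runs with constant parameters.

### 4.3 Examples

The first example shows that the dependence on $\Gamma$ in Theorem 4 has the right order. It uses the familiar device of altering a function between the iterates without changing its gradient at them.

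**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $L=\Delta=1$, $\Gamma\ge0$, $0<\alpha\le1$ and*

$$1-\beta\le c\min\{\alpha,\ (1+\Gamma)\alpha^{3/2}\}.$$

*Then some strongly convex function on $\mathbb R$, with a $1$-Lipschitz gradient and a $\Gamma$-Lipschitz Hessian, has a run from rest with $f(x_0)-f^*\le1$ that is not peak-free.*

*Proof.* If $\Gamma\le1$, Theorem 2 gives $h_*(\beta)<\alpha$ for small $c$, and a quadratic suffices.

Let $\Gamma>1$. Take the solution of (2) with $h=\alpha/2$, and put $\ell_j=y_j-y_{j+1}>0$ for $0\le j<m$. For small $c$, the angle $\theta<1$ is comparable to $\sqrt\alpha$, and $r^m\ge\frac12$. By (4), at least $c_1/\sqrt\alpha$ of the numbers $\ell_j$ exceed $c_1\sqrt\alpha$, where $c_1>0$ is absolute.

Fix a smooth nondecreasing function $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$f(x)=\frac{x^2}4+\varepsilon\sum_{j=0}^{m-1}\min\{\ell_j^2,\Gamma\ell_j^3\}\,\sigma\Big(\frac{y_j-x}{\ell_j}\Big).$$

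The summands vary on disjoint open intervals. So a small absolute $\varepsilon>0$ gives $\frac14\le f''\le\frac34$ and $|f'''|\le\Gamma$. Also $f\ge0$, $f(1)=\frac14$, and $f'(y_j)=y_j/2$ for $0\le j\le m$.

Hence the run from $x_0=1$ has $x_j=y_j$ up to index $m$. By Theorem 1(b), $y_m^2\ge1-\pi\delta/\theta$. Therefore, for an absolute $c_2>0$,

$$f(x_m)-f(x_0)\ge-\frac{\pi\delta}{4\theta}+c_2\min\{\sqrt\alpha,\Gamma\alpha\}.$$

This is positive for small $c$. ∎

Combine this with (13) and Theorem 4. For $\alpha L\le1$, the value of $1-\beta$ needed to exclude a peak on the whole class is of order $\min\{\alpha L,(1+\Gamma)(\alpha L)^{3/2}\}$. In particular, with only a Lipschitz gradient, the range of [2] can be enlarged by at most a constant factor.

On quadratics, the peak at the optimal parameters can be removed by shortening the first step, as in the classical second-order Richardson method [12]. The second example shows that this remedy fails beyond quadratics, even for an entire function.

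**Theorem 6.** *Let $\varphi(x)=(x^2+\sin x)/4$. There are $x_0\in\mathbb R$ and $\alpha_0,c\in(0,1)$ with the following property. Let $\alpha\le\alpha_0$, $1-\beta\le c\alpha^{3/2}$ and $s\in\mathbb R$. Then for some $\lambda\in[\frac12,1]$, the run on $f=\lambda\varphi$ that takes $x_1=x_0-sf'(x_0)$ and continues by (1) is not peak-free.*

*Proof.* We have $\frac14\le\varphi''\le\frac34$, and $\varphi'''(x^*)<0$ at the minimizer $x^*$. Near $x^*$,

$$\varphi'(x)^2=2\varphi''(x^*)\big(\varphi(x)-\varphi(x^*)\big)+\tfrac23\varphi''(x^*)\varphi'''(x^*)(x-x^*)^3+O\big((x-x^*)^4\big).$$

So we can fix $z<x^*<x_0$ with $\varphi(z)=\varphi(x_0)$ and $|\varphi'(z)|>|\varphi'(x_0)|$.

Suppose that the claim fails. Then there is a sequence of triples $(\alpha,\beta,s)$ with $\alpha\to0$ and $\delta=o(\alpha^{3/2})$ whose runs stay in $[z,x_0]$ for every $\lambda\in[\frac12,1]$. Define $x_{-1}$ so that (1) also holds for $k=0$. For $n=\lceil\alpha^{-1/2}\rceil$ and $k\ge0$,

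$$x_{k+n}-x_k=(1+\beta+\dots+\beta^{n-1})d_k+O(\alpha n^2).$$

Hence $d_k=O(\sqrt\alpha)$, and the same follows for $d_{-1}$ and $s$.

Pass to a subsequence along which $s/\sqrt\alpha$ converges. In the variables $(x_k,d_k/\sqrt\alpha)$, the iteration is a consistent one-step scheme with time step $\sqrt\alpha$ for $\ddot\xi=-\lambda\varphi'(\xi)$. It converges uniformly in $\lambda$ and on bounded time intervals.

The limit stays in $[z,x_0]$, so conservation of energy forces its initial velocity to be zero. It therefore equals $\xi_1(\sqrt\lambda\,t)$, where $\xi_1$ decreases from $x_0$ to $z$ on some interval $[0,T]$ and increases on $[T,2T]$.

Take $k=\lfloor T/\sqrt{3\alpha/4}\rfloor$. For small $\alpha$, we have $p_k<0$ at $\lambda=\frac12$ and $p_k>0$ at $\lambda=1$. By continuity we can choose $\lambda$ with $p_k=0$. Then $\lambda\to\frac34$ and $x_k\to z$.

Here $\omega(D)\le D$, so (12) gives $V_k-V_0=O(k(\delta+\alpha^2))=o(\alpha)$. In (11) at time $0$, the terms containing $p_0$ have a nonnegative sum for small $\alpha$. Thus

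$$f(x_k)-f(x_0)\ge\frac{\alpha\lambda^2}{24}\big(\varphi'(z)^2-\varphi'(x_0)^2\big)-o(\alpha)>0 ,$$

a contradiction. ∎

This also limits the rate. Let $L=1$ and $\kappa\ge32/\alpha_0$. Suppose that a triple $(\alpha,\beta,s)$ with $q(\alpha,\beta)<1$ is peak-free on all the functions $\lambda\varphi$ with $\alpha_0/8\le\lambda\le1$. These functions are $1$-smooth and $(1/\kappa)$-strongly convex.

We have $\alpha<4$. Apply Theorem 6, after multiplying $\varphi$ by $\alpha_0/\alpha$ if $\alpha>\alpha_0$. It gives $\delta\ge c'\alpha^{3/2}$ for an absolute $c'>0$. By (7),

$$\kappa(1-q)^2=u^2\alpha\le\frac{u^2\delta}{c'\sqrt\alpha}\le\frac2{c'\sqrt\kappa}.$$

So $1-q=O(\kappa^{-3/4})$, whatever length is preset for the first step.

## 5 Conclusion

We have determined how far the peak-free guarantee of [2] extends for constant parameters and a start at rest. With only a Lipschitz gradient, its range has the right order. For quadratics, and for non-convex functions with three Lipschitz derivatives and a fixed initial gap, the limit as $\beta\to1$ is $\alpha L\sim(4\pi(1-\beta))^{2/3}$. On quadratics this permits partial acceleration, with exponent $3/4$, and Theorem 3 gives the gain from tolerating a peak of any given height.

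A peak-free run need not decrease the objective at every step, and our lower bounds do not cover general variable parameters. We have not found the sharp constant for functions with only a Lipschitz Hessian, or the best constant when the first step is also optimized.
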